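\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Wel}{\mathsf{Wel}}
\newcommand{\Rev}{\mathsf{Rev}}

\title{The Exact Value of Ambiguous Commitments:\\ Optimal Couplings and Optimal Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader makes an \emph{ambiguous commitment} when she announces a set of strategies without saying which will be used. Against one maxmin follower who can randomize, this gains a maxmin leader nothing. Collina, Derr and Roth showed by example that against several followers it can gain a great deal. We determine exactly how much, in two settings. Throughout, all players evaluate strategies ex ante by their worst case, followers may randomize, and the leader selects among equilibria.

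We first consider $k$ arbitrary finite two-player games that the leader may couple in any way. We give a formula for her optimal payoff in terms of $k$ single-follower problems. It is attained by a commitment with at most $k$ extreme points, all of which give her the same payoff, and it has an additive fully polynomial approximation scheme. If she can also send private messages, then up to the payoff range of one game she is constrained only by the followers' minmax values.

We then solve the optimal auction problem for a seller who may commit to a set of mechanisms. For finite type spaces, and for independent one-dimensional values with continuous positive densities, it reduces to $k$ problems in each of which only one bidder has incentive constraints. For one item and $k\ge2$ i.i.d.\ bidders with such a density, the optimal revenue is $\E\max\{\bar\psi(v_1),v_2,\dots,v_k\}$, where $\bar\psi$ is the ironing of $v-k\frac{1-F(v)}{f(v)}$. With values uniform on $[0,1]$, this falls short of the full surplus by exactly $1/(k+1)^2$, against $(1-2^{-k})/(k+1)$ for Myerson's auction.
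\end{abstract}

\section{Introduction}

A Stackelberg leader usually commits to one mixed strategy. She could instead announce a set of strategies and leave open which will be played, so that an ambiguity-averse follower plans for the worst of them. Such commitments raise profits in selling \cite{DKM} and in contracting \cite{DFPS} when the follower must use a pure strategy. But the gain is fragile. Suppose the follower may randomize and evaluates his whole plan in advance. By the minimax theorem he is then best responding to one member of the set, and a maxmin leader might as well have committed to that member \cite{Cheng,DFPS,CDR}.

Collina, Derr and Roth \cite{CDR} discovered that this argument fails with two followers. They exhibit two separate games in which one ambiguous commitment covering both is better, by an arbitrarily large factor, than the best commitment in each. Their examples raise a design problem. Which games benefit from being coupled, and what is the best way to couple them? And since an auction is itself one commitment made to several followers, does the same effect change the optimal auction?

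In this work we answer these questions exactly. The answers share one structure. The leader announces $k$ scenarios, one per follower. Scenario $j$ gives follower $j$ the right incentives and is his worst case. The other scenarios need not give him any incentives. They only have to leave him no worse off. Each follower therefore acts as if he has been singled out, while the leader pays for incentives essentially one follower at a time.

For intuition, consider selling an item to two bidders with independent values uniform on $[0,1]$. Myerson's auction \cite{Myerson} earns $5/12$. Now let the seller announce that one bidder is handicapped, without saying which, and put $T(y)=(y+2)/3$. The handicapped bidder wins if his bid reaches $T(\text{other bid})$, and otherwise the other bidder wins. The winner pays the smaller of his own bid and $T(\text{loser's bid})$. A handicapped bidder faces a posted price, so no lie or lottery over lies helps him. A truthful bidder gets the same utility whether or not he is handicapped. Hence truthful bidding maximizes each bidder's worst case. The seller earns $5/9$ whichever bidder is handicapped, and we prove that no ambiguous mechanism earns more.

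\subsection{Overview of Our Contributions}

\begin{itemize}
\item In Section~\ref{sec:model}, we set up the model. All players are maxmin and evaluate strategies ex ante, followers may mix, and ties are broken in the leader's favor. With one follower, ambiguity has no value in this model.
\item In Section~\ref{sec:coupling}, we compute the value of optimally coupling any $k$ finite games (Theorem~\ref{thm:coupling}). This characterizes when coupling helps. It also shows that the leader loses nothing by making herself indifferent among her scenarios, so she needs no third party to choose among them. With private messages we obtain a one-shot folk theorem (Theorem~\ref{thm:folk}).
\item In Section~\ref{sec:auctions}, we find the optimal revenue over all ambiguous mechanisms, for finite type spaces and for independent one-dimensional values with continuous positive densities (Theorem~\ref{thm:auction}). In the second case, if each bidder can be served alone, it is approached by mechanisms whose only equilibrium is truthful (Theorem~\ref{thm:unique}). For one item and i.i.d.\ bidders the optimum has a closed form (Theorem~\ref{thm:iid}). Extreme pessimism is not needed for a gain. With one item and at least two bidders whose values have monotone hazard rates and supports starting at zero, any ambiguity at all lets the seller beat Myerson's auction (Theorem~\ref{thm:limited}).
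\item In Section~\ref{sec:algorithm}, we give an additive fully polynomial approximation scheme for the optimal coupling, with exact incentives (Theorem~\ref{thm:fptas}).
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c c}
 & Classical value & Ambiguous value\\ \hline
$k$ separate finite games & $\sum_i h_i(0)$ & $\max_{t\ge0}\big(\sum_i h_i(t)-t\big)$\\
One item, $k\ge 2$ i.i.d.\ bidders & $\E\max\{0,\max_i (v_i-H(v_i))\}$ & $\E\max\{v_1-kH(v_1),v_2,\dots,v_k\}$\\
One item, $k$ uniform bidders & $\frac{k}{k+1}-\frac{1-2^{-k}}{k+1}$ & $\frac{k}{k+1}-\frac1{(k+1)^2}$
\end{tabular}
\caption{The value of commitment. The functions $h_i$ are given in Definition~\ref{def:bluff}, and $H=(1-F)/f$. The second row is shown for nonincreasing $H$, where no ironing is needed.}
\end{table}

\section{Related Work}

We use the maxmin preferences of Gilboa and Schmeidler \cite{GS}. The observation that randomization hedges ambiguity goes back to Raiffa \cite{Raiffa}.

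The closest work is \cite{CDR}. Besides the examples above, it shows that zero-sum games have no coupling advantage. For a \emph{prescribed} identification of the leader's actions across games, it gives an approximation algorithm when she has two actions and proves NP-hardness in general. It also notes that the leader can choose this identification herself. We solve the problem in which she does. For a prescribed coupling, our formula is only an upper bound.

Cheng \cite{Cheng} shows that ambiguous persuasion of one ex-ante maxmin receiver is useless to a maxmin sender. He also shows that a less ambiguity-averse sender can gain by adding to her set a Pareto improvement that is not incentive compatible. Cheng, Klibanoff, Mukerji and Renou \cite{CKMR} develop this direction for smooth ambiguity preferences. Our ``bluffs'' are close relatives of these improvements. Our leader, however, is as pessimistic as her followers, and her gain comes from spreading their worst cases over different scenarios. The resulting constraints resemble player-specific punishments in repeated games \cite{ADS}.

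Several papers study deliberately ambiguous mechanisms. Di Tillio, Kos and Messner \cite{DKM} optimize against a buyer who makes a pure report after learning his type. Bose and Renou \cite{BR} use ambiguous communication and the way agents update on it. Guo \cite{Guo} extracts full surplus with ambiguous transfers when beliefs determine preferences, a condition that independent types fail. Tang and Zhang \cite{TZ} characterize implementable choice correspondences by cyclical monotonicity. Odahara \cite{Odahara} assigns each agent an adverse label, as we do, in order to balance the budget of a mechanism that is already truthful. His allocation rule is the same under every label, whereas ours varies with the scenario. To our knowledge, the optimal ambiguous auction for several bidders who can hedge ex ante was not known.

A separate literature takes ambiguity about the distribution of values as given \cite{BOP,Wolitzky}. From Bose, Ozdenoren and Pape \cite{BOP} we borrow the idea of fully insuring the bidders. Virtual values and ironing are due to Myerson \cite{Myerson}.

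\section{Model}\label{sec:model}

\subsection{Ambiguous Commitments}

There is one leader and there are $k$ followers. The leader has a convex set of classical commitments, which we call \emph{scenarios}. Follower $i$ has a convex set of mixed strategies. In scenario $p$ and at strategy profile $q=(q_1,\dots,q_k)$, the expected payoffs are $U_L(p,q)$ and $U_i(p,q)$. They are affine in $p$ and in each $q_i$.

\begin{definition}[Ambiguous Commitment]
An \emph{ambiguous commitment} is a nonempty convex set $P$ of scenarios. A strategy $q_i$ is a \emph{maxmin response} to $P$ and $q_{-i}$ if it maximizes $\inf_{p\in P}U_i(p,q_i,q_{-i})$. A profile $q$ of maxmin responses is an \emph{equilibrium}, and the leader's payoff at it is $\inf_{p\in P}U_L(p,q)$. Her \emph{value} is the supremum of this payoff over commitments and their equilibria. The pair $(P,q)$ is \emph{consistent} if $U_L(\cdot,q)$ is constant on $P$.
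\end{definition}

Our upper bounds thus hold under every tie-breaking rule. Consistency, which is required in \cite{DKM,DFPS}, means that the leader has no reason to favor any scenario, so she can credibly choose among them herself.

\subsection{Witnesses}

Fix a follower $i$ and the strategies of the others, and write his payoff as $U(p,q_i)$. Call $p\in P$ a \emph{witness} for $q_i$ if $q_i$ is a best response to $p$ and $p$ minimizes $U(\cdot,q_i)$ over $P$. The next lemma is the minimax theorem, in a form that needs no topology on $P$.

\begin{lemma}[Witnesses]\label{lem:witness}
\begin{enumerate}[(a)]
\item A strategy with a witness is a maxmin response. If it is the unique best response to its witness, then it is the unique maxmin response.
\item Let $q_i$ be a maxmin response with finite worst-case payoff $u$. For every finite set $D$ of strategies and every $\eta>0$, some $p\in P$ has $U(p,q')\le u+\eta$ for all $q'\in D$.
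\item If $P$ is a compact set in finite dimension and the follower has finitely many pure strategies, then every maxmin response has a witness.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $p$ is a witness, then every $q'$ satisfies $\inf_PU(\cdot,q')\le U(p,q')\le U(p,q_i)=\inf_PU(\cdot,q_i)$. In the unique case the second inequality is strict for $q'\neq q_i$.

(b) Otherwise the convex set $\{(U(p,q'))_{q'\in D}:p\in P\}$ misses the open orthant of vectors with all coordinates below $u+\eta$. A separating hyperplane has a nonnegative normal, which we scale to a distribution on $D$. This mixture guarantees $u+\eta$, a contradiction.

(c) Apply (b) to the set of pure strategies and take a limit point $p$ as $\eta\to0$. No strategy earns more than $u$ against $p$, and $q_i$ earns at least $u$ on all of $P$.
\end{proof}

\section{Optimal Ambiguous Coupling}\label{sec:coupling}

The leader plays finite two-player games $G_1,\dots,G_k$, one with each follower. In $G_i$, mixed strategies $p_i$ and $q_i$ pay $U_i(p_i,q_i)$ to the follower and $L_i(p_i,q_i)$ to the leader. A scenario is any tuple $p=(p_1,\dots,p_k)$, commitments are closed, and the leader receives $\sum_iL_i(p_i,q_i)$. Any identification of her actions across the games restricts her to a subset of these scenarios.

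Let $W^*$ be her value and let $V_i$ be the strong Stackelberg value of $G_i$. Following \cite{CDR}, she has a \emph{coupling advantage} if $W^*>\sum_iV_i$.

\subsection{The Value of Coupling}

\begin{definition}[Bluff]\label{def:bluff}
A \emph{bluff} in $G_i$ is a triple $(d,r,q)$ of a \emph{decoy} leader strategy $d$, a \emph{real} leader strategy $r$ and a follower strategy $q$, such that
\[
q\text{ is a best response to }d\qquad\text{and}\qquad U_i(r,q)\ge U_i(d,q).
\]
Its \emph{payoff} is $L_i(r,q)$ and its \emph{exposure} is $L_i(r,q)-L_i(d,q)$. For $t\in[0,\infty]$, let $h_i(t)$ be the largest payoff of a bluff with exposure at most $t$.
\end{definition}

The set of bluffs is compact, so the maximum exists. Every bluff has $L_i(d,q)\le V_i$, and $(d,d,q)$ is a bluff whenever $q$ is a best response to $d$. Hence
\begin{equation}\label{eq:hbounds}
h_i(0)=V_i\qquad\text{and}\qquad V_i\le h_i(t)\le V_i+t.
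\end{equation}
A bluff attaining $h_i(t)$ has nonnegative exposure, since otherwise replacing $r$ by $d$ would improve it.

\begin{theorem}[Value of Coupling]\label{thm:coupling}
For all finite games $G_1,\dots,G_k$,
\[
W^*=\max_{t\ge0}\Big(\sum_{i=1}^kh_i(t)-t\Big).
\]
This value is attained by a consistent commitment with at most $k$ extreme points.
\end{theorem}

The leader collects the payoff of every bluff, but pays only the largest exposure. We start with the construction.

\begin{lemma}[One Follower at a Time]\label{lem:oneatatime}
Let $(d_i,r_i,q_i)$ be a bluff in $G_i$ with exposure $g_i\ge0$, for each $i$. There is a consistent commitment with at most $k$ extreme points in which each $q_i$ has a witness with $i$-th coordinate $d_i$, and which pays the leader $\sum_iL_i(r_i,q_i)-\max_ig_i$.
\end{lemma}
\begin{proof}
Let $g=g_\ell$ be the largest exposure. If $g=0$, commit to the single scenario $(d_1,\dots,d_k)$. Otherwise define scenarios $p^1,\dots,p^k$ by
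\[
p^j_j=d_j,\qquad p^j_\ell=\tfrac{g_j}{g}\,r_\ell+\big(1-\tfrac{g_j}{g}\big)d_\ell\ \ \text{ if }j\ne\ell,\qquad p^j_i=r_i\ \ \text{ for all other }i,
\]
and let $P$ be their convex hull. The $i$-th coordinate of every member of $P$ lies between $d_i$ and $r_i$, so it pays follower $i$ at least $U_i(d_i,q_i)$ when he plays $q_i$. Thus $p^i$ is a witness for $q_i$. Relative to $\sum_iL_i(r_i,q_i)$, the leader loses $g$ in scenario $\ell$. In scenario $j\ne\ell$ she loses $g_j+(g-g_j)=g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
The supremum over $t$ equals the supremum, over tuples of bluffs, of total payoff minus $\max\{0,g_1,\dots,g_k\}$. It is therefore attained, by compactness. Applying Lemma~\ref{lem:oneatatime} to optimal bluffs for the best $t$ gives the lower bound, with a commitment of the required form.

For the upper bound, fix a commitment $P$ and an equilibrium $q$. By Lemma~\ref{lem:witness}(c), each $q_i$ has a witness $p^i\in P$. Put $d_i=p^i_i$, and let $r_i$ maximize $L_i(\cdot,q_i)$ among $p^1_i,\dots,p^k_i$. Since $p^i$ is the worst case of follower $i$, the triple $(d_i,r_i,q_i)$ is a bluff, with some exposure $g_i\ge0$. Let $t=g_\ell$ be the largest exposure. The leader's worst case is at most her payoff in scenario $p^\ell$, which is
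\[
\sum_iL_i(p^\ell_i,q_i)\le\sum_{i\ne\ell}L_i(r_i,q_i)+L_\ell(d_\ell,q_\ell)=\sum_iL_i(r_i,q_i)-t\le\sum_ih_i(t)-t.\qedhere
\]
\end{proof}

\subsection{When Coupling Helps}

\begin{corollary}\label{cor:when}
\begin{enumerate}[(a)]
\item There is a coupling advantage if and only if $\sum_i(h_i(t)-V_i)>t$ for some $t>0$.
\item There is none if, in every game, $L_i+U_i$ depends only on the follower's action.
\item For $k$ copies of one game, $W^*$ is the maximum of $(k-1)L(r,q)+L(d,q)$ over its bluffs. Hence $W^*/k\to h(\infty)$, and some number of copies gives an advantage if and only if $h(\infty)>V$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) restates the theorem. In (b), $U_i(r,q)\ge U_i(d,q)$ forces $L_i(r,q)\le L_i(d,q)\le V_i$, so $h_i\equiv V_i$.

In (c), a bluff with exposure $g$ has objective $kL(r,q)-g$. This is at most $kh(g)-g$ if $g\ge0$, and at most $kV$ if $g<0$. A bluff attaining $h(t)$ has objective at least $kh(t)-t$. This proves the formula. Exposures are bounded, so $kh(\infty)-O(1)\le W^*\le kh(\infty)$.
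\end{proof}

Part (b) contains the zero-sum theorem of \cite{CDR}. It also covers contracting with separate risk-neutral agents and bounded payments, since payments cancel in $L_i+U_i$.

Enforcement behaves differently. Suppose that inspecting follower $i$ with probability $p$ costs $c_ip$, where $c_i>0$. He can comply for payoff $0$, or attack for payoff $\gamma_i-p$, where $0<\gamma_i<1$. An attack costs the leader at least $c_i\gamma_i$. Then $V_i=-c_i\gamma_i$. Bluffs with decoy $\gamma_i$ and a compliant follower, together with \eqref{eq:hbounds}, give $h_i(t)=\min\{0,t-c_i\gamma_i\}$. So optimal coupling lowers the cost of deterrence from $\sum_ic_i\gamma_i$ to exactly $\max_ic_i\gamma_i$. This gives the optimum for a version of the airport example that motivates \cite{CDR}.

\subsection{A Folk Theorem}

Now let the leader send each follower a private message naming one of his actions. In the extended game $G_i^+$, her mixed strategy is a distribution $\mu$ over pairs of her own action and a message. The follower chooses, before hearing the message, a map from messages to actions. This is again a finite game. Reading $\mu$ as a distribution over action pairs, put
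\[
\underline u_i=\min_p\max_aU_i(p,a),\qquad\Phi_i=\max\{L_i(\mu):U_i(\mu)\ge\underline u_i\}.
\]
Thus $\Phi_i$ is what the leader could get from a binding agreement, under the threat of holding the follower to his minmax value. Let $B$ be the largest range of any $L_i$.

\begin{theorem}[One-Shot Folk Theorem]\label{thm:folk}
The value of coupling $G_1^+,\dots,G_k^+$ lies between $\sum_i\Phi_i-B$ and $\sum_i\Phi_i$. If in each $G_i$ every follower action is the unique best response to some leader strategy, then the lower bound is approached by commitments to which all maxmin responses are unique.
\end{theorem}
\begin{proof}
Follower $i$ can guarantee $\underline u_i$ by ignoring the message. So in equilibrium he gets at least $\underline u_i$ in every scenario, and the leader gets at most $\Phi_i$ from him.

For the lower bound, let $q$ be obedience and let $r$ attain $\Phi_i$. Let $d$ play a minmax strategy and recommend a pure best response to it. This is a bluff with payoff $\Phi_i$ and exposure at most $B$. Apply Theorem~\ref{thm:coupling} with $t=B$.

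For uniqueness we may assume the follower has at least two actions. His largest payoff then exceeds $\underline u_i$. Otherwise a best response to a fully mixed strategy would always pay this largest amount, and no other action could be a unique best response. Move weight $\epsilon$ of $r$ to an action pair with this largest payoff.

For each action $a$, let $p_a$ make $a$ the unique best response. Move weight $\delta$ of $d$ to the uniform mixture of the strategies ``play $p_a$ and recommend $a$''. Obedience is now the unique best response to $d$. If $\delta$ is small relative to $\epsilon$, the triple is still a bluff. Replace $r$ by $d$ if the exposure is negative, apply Lemmas~\ref{lem:oneatatime} and~\ref{lem:witness}(a), and let $\epsilon\to0$.
\end{proof}

\section{Optimal Ambiguous Auctions}\label{sec:auctions}

We now let the followers compete. Bidder $i$ has a private type $v_i\in\reals^n_{\ge0}$, and the type profile $v$ is drawn from a known prior. An allocation $y=(y_1,\dots,y_k)$ lies in a compact, convex, downward closed set $\cX\subseteq([0,1]^n)^k$. Bidder $i$ receives $v_i\cdot y_i$ minus his payment. We treat two settings.
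\begin{description}
\item[(F)] There are finitely many types, the prior is arbitrary, and $\cX$ is a polytope. This includes combinatorial auctions, with one coordinate per bundle.
\item[(S)] We have $n=1$ and independent values. The distribution $F_i$ has a continuous, strictly positive density $f_i$ on its support $[a_i,b_i]$. We write $H_i=(1-F_i)/f_i$.
\end{description}

The seller chooses arbitrary measurable message spaces, each containing an opt-out message. A scenario is a measurable map from message profiles to allocations and bounded payments. A bidder who opts out receives nothing and pays nothing. A strategy is a randomized map from types to messages, so each type can opt out separately. The seller may commit to any nonempty convex set of scenarios, and her payoff is her worst-case expected revenue. Let $\OPT$ be her value.

\subsection{Reduction to One Bidder}

For an allocation rule $x$ from type profiles to $\cX$, let $\Wel(x)=\E\sum_iv_i\cdot x_i(v)$.

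\begin{definition}[$j$-Mechanism]
A \emph{$j$-mechanism} is an allocation rule $x$ with a bounded payment rule for bidder $j$, such that truthful participation is an optimal strategy for $j$ when the other types are reported truthfully. The other bidders impose no constraints. Writing $\rho_j$ for the expected utility of bidder $j$, let
\[
S_j(\lambda)=\sup\{\lambda\Wel(x)-\rho_j\},\qquad\lambda\in[0,1],
\]
where the supremum is over $j$-mechanisms.
\end{definition}

In setting (F), this is a linear program. In setting (S), let $\phi_{j,\lambda}(v_j)=\lambda v_j-H_j(v_j)$, and let $\bar\phi_{j,\lambda}$ be its ironing. That is, as a function of the quantile $s=1-F_j(v_j)$, it is the derivative of the least concave majorant of $s\mapsto\int_0^s\phi_{j,\lambda}(F_j^{-1}(1-z))\,dz$.

\begin{theorem}[Optimal Ambiguous Revenue]\label{thm:auction}
In settings (F) and (S),
\[
\OPT=\min_{\lambda\ge0,\ \sum_j\lambda_j=1}\ \sum_{j=1}^kS_j(\lambda_j).
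\]
This value is approached by truthful direct mechanisms with at most $k$ extreme scenarios. In setting (S),
\begin{equation}\label{eq:closed}
S_j(\lambda)=\E\max_{y\in\cX}\Big(\bar\phi_{j,\lambda}(v_j)\,y_j+\lambda\sum_{i\ne j}v_iy_i\Big).
\end{equation}
\end{theorem}

For $k=1$ this is the classical optimum. We prove the theorem through three lemmas. The first assembles $k$ one-bidder solutions into a single ambiguous mechanism.

\begin{lemma}[Insurance]\label{lem:insurance}
For each $j$, take a $j$-mechanism with allocation rule $x^j$, in which truthful bidder $j$ has utility $\rho_j(v)$ at profile $v$, with mean $\rho_j$. On reports $v$, let scenario $j$ allocate $x^j(v)$ and charge each bidder $i$
\[
v_i\cdot x^j_i(v)-\rho_i(v).
\]
Truthful reporting is an equilibrium of the convex hull of these scenarios. The revenue in scenario $j$ is $\Wel(x^j)-\sum_i\rho_i$.
\end{lemma}
\begin{proof}
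A bidder who opts out is assigned a fixed report, and his allocation and payment are then set to zero. This is feasible because $\cX$ is downward closed.

A truthful bidder $i$ gets $\rho_i(v)$ in every scenario. In scenario $i$ he faces the given $i$-mechanism, so truth is a best response there. Thus scenario $i$ is a witness. Revenue is welfare minus the bidders' utilities.
\end{proof}

For the converse, fix a commitment $P$ and an equilibrium. Each $p\in P$ induces an allocation rule $x^p$ on type profiles. Let $u_i$ be the worst-case utility of bidder $i$, which is nonnegative because he can opt out. He gets at least $u_i$ in every scenario, so the seller's payoff $\Rev$ satisfies
\begin{equation}\label{eq:rev}
\Rev\le\Wel(x^p)-\sum_iu_i\qquad\text{for all }p\in P.
\end{equation}

We need a lower bound on $u_j$. In setting (S), let $R_j(x)=\E[H_j(v_j)x_j(v)]$ be the usual information rent. Let $\cI_j$ be the set of allocation rules for which $\E[x_j\mid v_j]$ agrees almost everywhere with a nondecreasing function. The envelope formula may fail in every single scenario, but it survives as an inequality in a limit of scenarios.

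\begin{lemma}[Information Rents]\label{lem:rent}
In setting (S), suppose bidder $j$ plays a maxmin response to $P$ and the others' strategies, with worst-case utility $u_j$. Then there are $p_1,p_2,\dots\in P$ such that $x^{p_N}$ converges weakly in $L^2$ to a rule $x\in\cI_j$ with $R_j(x)\le u_j$.
\end{lemma}

The proof is in Appendix~\ref{app:rent}. Next we solve the one-bidder problem, using two facts from \cite{Myerson}.
\begin{enumerate}[(M1)]
\item Let $x_j$ be nondecreasing in $v_j$ for every $v_{-j}$. Choose payments that leave bidder $j$ the utility $\rho_j(v)=\int_{a_j}^{v_j}x_j(z,v_{-j})\,dz$. Then truth is optimal for him at every $v$, and $\E\rho_j(v)=R_j(x)$.
\item The ironing $\bar\phi$ of a continuous function $\phi$ is nondecreasing. For bounded nondecreasing $X$ we have $\E[\phi X]\le\E[\bar\phi X]$, with equality if $X$ is a function of $\bar\phi$.
\end{enumerate}
We call a $j$-mechanism \emph{ex post} if it has the form in (M1).

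\begin{lemma}[The One-Bidder Problem]\label{lem:onebidder}
In setting (S), both sides of \eqref{eq:closed} equal $\sup_{x\in\cI_j}\big(\lambda\Wel(x)-R_j(x)\big)$, and $S_j(\lambda)$ is attained by an ex post $j$-mechanism.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rent} with $P$ a singleton, every $j$-mechanism has $x\in\cI_j$ and $\rho_j\ge R_j(x)$. So $S_j(\lambda)$ is at most the supremum. For $x\in\cI_j$,
\[
\lambda\Wel(x)-R_j(x)=\E\Big[\phi_{j,\lambda}(v_j)x_j+\lambda\sum_{i\ne j}v_ix_i\Big],
\]
which by (M2) is at most the right side of \eqref{eq:closed}.

Now let $x(v)$ be the maximizer of least norm in \eqref{eq:closed}. It depends on $v_j$ only through $\bar\phi_{j,\lambda}(v_j)$. If this weight rises, adding the two optimality inequalities shows that $x_j$ does not fall. By (M1) and the equality case of (M2), $x$ yields an ex post $j$-mechanism whose objective is the right side of \eqref{eq:closed}.
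\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
\emph{Upper bound.} Fix a commitment $P$ and an equilibrium, and let $w=\inf_{p\in P}\Wel(x^p)$. We claim that
\begin{equation}\label{eq:claim}
\lambda w-u_j\le S_j(\lambda)\qquad\text{for all }j\text{ and all }\lambda\in[0,1].
\end{equation}

In setting (S), the limit $x$ in Lemma~\ref{lem:rent} has $\Wel(x)\ge w$, because $\Wel$ is weakly continuous. Lemma~\ref{lem:onebidder} then gives \eqref{eq:claim}.

In setting (F), let $D$ consist of the finitely many strategies in which each type of bidder $j$ either imitates some type's equilibrium behavior or opts out. Lemma~\ref{lem:witness}(b) gives $p\in P$ in which none of them earns more than $u_j+\eta$. His equilibrium strategy belongs to $D$, so it earns between $u_j$ and $u_j+\eta$. The direct rule induced by $p$ therefore satisfies the constraints of a $j$-mechanism up to $\eta$. Hence $\lambda w-u_j\le S_j^\eta(\lambda)+\eta$, where $S_j^\eta$ is the value of the linear program with these constraints relaxed by $\eta$. This program is feasible and bounded for all $\eta\ge0$, so its value is continuous in $\eta$. Letting $\eta\to0$ gives \eqref{eq:claim}.

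For any weights $\lambda_j\ge0$ summing to one, \eqref{eq:rev} and \eqref{eq:claim} give
\[
\Rev\le w-\sum_ju_j=\sum_j(\lambda_jw-u_j)\le\sum_jS_j(\lambda_j).
\]

\emph{Lower bound.} Let $Z\subseteq\reals^k$ be the set of revenue vectors $z_j=\Wel(x^j)-\sum_i\rho_i$ given by Lemma~\ref{lem:insurance}. In setting (S), use only ex post $j$-mechanisms. The set $Z$ is convex, and $z^*=\sup_{z\in Z}\min_jz_j$ is at most $\OPT$. Separating $Z$ from $\{z:z_j>z^*\text{ for all }j\}$ gives weights $\lambda_j\ge 0$ summing to one with $\lambda\cdot z\le z^*$ on $Z$. Now
\[
\lambda\cdot z=\sum_j\big(\lambda_j\Wel(x^j)-\rho_j\big),
\]
and the $k$ mechanisms can be chosen independently. Taking the supremum, and using Lemma~\ref{lem:onebidder} in setting (S), gives $\sum_jS_j(\lambda_j)\le z^*\le\OPT$. Together with the upper bound, this proves the formula and shows that $z^*=\OPT$.
\end{proof}

In setting (S), favorable equilibrium selection is not needed.

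\begin{theorem}[Unique Implementation]\label{thm:unique}
In setting (S), suppose $\cX$ contains the unit vectors. For every $\epsilon>0$ there is a direct ambiguous mechanism with at most $k$ extreme scenarios and revenue at least $\OPT-\epsilon$, with two further properties. Truthful bidding is the unique maxmin response, up to null sets, to every profile of opposing strategies. A truthful bidder never has negative utility.
\end{theorem}
\begin{proof}
Take ex post $j$-mechanisms for which Lemma~\ref{lem:insurance} gives revenue at least $\OPT-\epsilon/2$. Mix each, with weight $\delta$, with the following auction. Choose a bidder $i$ uniformly, draw a price uniformly from $[a_i,b_i]$, and sell to him at that price if his report reaches it. In this auction a bidder with value $v_i$ who reports $z$ gets
\[
\frac1{k(b_i-a_i)}\int_{a_i}^z(v_i-s)\,ds,
\]
which is uniquely maximized at $z=v_i$, where it is positive if $v_i>a_i$.

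Apply Lemma~\ref{lem:insurance} to the mixtures. Revenue changes by $O(\delta)$. Whatever the others report, a truthful bidder $i$ has the same nonnegative utility in all scenarios, and truth is his unique best response to scenario $i$. Lemma~\ref{lem:witness}(a) completes the proof.
\end{proof}

\begin{remark}
The last argument holds type by type. These mechanisms therefore remain truthful if bidders evaluate ambiguity after learning their values. Our upper bound does use ex-ante evaluation, and we do not claim optimality under the other timing.
\end{remark}

\subsection{One Item and Symmetric Bidders}

For one item, $\cX=\{y\ge0:\sum_iy_i\le1\}$. With i.i.d.\ values on $[a,b]$, put $\psi(v)=v-kH(v)$ and let $\bar\psi$ be its ironing. Write $M_i=\max_{\ell\ne i}v_\ell$.

\begin{theorem}[The Optimal Ambiguous Auction]\label{thm:iid}
In setting (S), with one item and $k\ge2$ i.i.d.\ bidders,
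\[
\OPT=\E\max\{\bar\psi(v_1),v_2,\dots,v_k\}.
\]
If $\psi$ is strictly increasing, let $T(y)=\min\{v\in[a,b]:\psi(v)\ge y\}$. Then $\OPT$ is attained by truthful bidding in the following consistent auction. In scenario $j$, bidder $j$ wins if $v_j\ge T(M_j)$, and otherwise the highest other bidder wins. The winner $i$ pays $\min\{v_i,T(M_i)\}$ and the losers pay nothing.
\end{theorem}
\begin{proof}
All $S_j$ equal one function $S$, which is convex as a supremum of affine functions. So $\lambda_j=1/k$ is optimal in Theorem~\ref{thm:auction}, and $\OPT=kS(1/k)$. Since $k\bar\phi_{j,1/k}=\bar\psi$ and values are nonnegative, \eqref{eq:closed} gives the formula.

The threshold $T(y)$ exists for $y\in[a,b]$ because $\psi(b)=b$. Also $T(y)\ge y$, because $\psi(v)\le v$. In scenario $j$, bidder $j$ faces the posted price $T(M_j)$. This is an ex post $j$-mechanism with $\rho_j(v)=(v_j-T(M_j))^+$.

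Suppose $\rho_i(v)>0$ for some $i\ne j$. Then $i$ is the unique highest bidder, and $v_j<v_i=M_j\le T(M_j)$. So $i$ wins in scenario $j$ as well. The payments in Lemma~\ref{lem:insurance} are therefore $0$ for losers and $v_i-\rho_i(v)=\min\{v_i,T(M_i)\}$ for the winner. By symmetry, the revenue in every scenario $j$ is
\[
\Wel(x^j)-kR_j(x^j)=\E\max\{\psi(v_j),M_j\}=\OPT.\qedhere
\]
\end{proof}

The factor $k$ has a simple meaning. Selling to the handicapped bidder creates an information rent, and by symmetry the seller must then match this rent for all $k$ bidders. Selling to anyone else creates no rent.

For values uniform on $[0,1]$ we have $\psi(v)=(k+1)v-k$ and $\E(\psi(v_1)-y)^+=\frac{(1-y)^2}{2(k+1)}$. Since $\E M_1=\frac{k-1}k$ and $\E(1-M_1)^2=\frac2{k(k+1)}$,
\[
\OPT=\frac{k-1}k+\frac1{k(k+1)^2}=\frac k{k+1}-\frac1{(k+1)^2}.
\]
The full surplus is $\frac k{k+1}$, and Myerson's auction earns $\frac{k}{k+1}-\frac{1-2^{-k}}{k+1}$.

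\subsection{Limited Ambiguity}

So far each bidder has put full weight on the scenario that singles him out. Suppose instead that the seller has only one fixed source of ambiguity. It is a label $\omega$ from a finite set $\Omega$, independent of the values, about which all players hold a nonempty compact convex set of priors $C$. The seller chooses a scenario $p^\omega$ for each label, so her commitment is $\{\sum_\omega\pi(\omega)p^\omega:\pi\in C\}$. The set $C$ may be arbitrarily small. Let $\OPT(C)$ be her value.

\begin{theorem}[Any Ambiguity Helps]\label{thm:limited}
In setting (S), suppose every $H_i$ is nonincreasing. Then
\begin{equation}\label{eq:limited}
\OPT(C)=\sup_{\pi_1,\dots,\pi_k\in C}\ \min_{\pi_0\in C}\ \sum_{\omega\in\Omega}\E\max_{y\in\cX}\sum_i\big(\pi_0(\omega)v_i-\pi_i(\omega)H_i(v_i)\big)y_i.
\end{equation}
If moreover there is one item, $k\ge2$ and every $a_i=0$, then $\OPT(C)$ strictly exceeds Myerson's revenue whenever $C$ is not a singleton.
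\end{theorem}
\begin{proof}
Fix an equilibrium, and let $x^\omega$ be the allocation rule induced under label $\omega$. In Lemma~\ref{lem:rent}, pass to a subsequence along which the priors converge to some $\pi_j\in C$. This gives $u_j\ge\sum_\omega\pi_j(\omega)R_j(x^\omega)$. By \eqref{eq:rev}, for every $\pi_0\in C$ the seller's payoff is at most
\begin{equation}\label{eq:labelrev}
\sum_\omega\E\sum_i\big(\pi_0(\omega)v_i-\pi_i(\omega)H_i(v_i)\big)x^\omega_i(v).
\end{equation}
This proves the upper bound.

Conversely, fix $\pi_1,\dots,\pi_k$, and take any rules $x^\omega$ in which each $x_i^\omega$ is nondecreasing in $v_i$. Under label $\omega$, charge bidder $i$
\[
v_ix_i^\omega(v)-\int_{a_i}^{v_i}\sum_{\omega'}\pi_i(\omega')x_i^{\omega'}(z,v_{-i})\,dz.
\]
His truthful utility does not depend on the label, and by (M1) truth is a best response under $\pi_i$. So $\pi_i$ is a witness, and the revenue under $\pi_0$ is \eqref{eq:labelrev}. This expression is affine in $\pi_0$ and in the rules, and the rules form a convex set. By the minimax theorem we may minimize over $\pi_0$ last. For fixed $\pi_0$, each coefficient in \eqref{eq:labelrev} is nondecreasing in $v_i$. So the pointwise maximizer of least norm is monotone, as in Lemma~\ref{lem:onebidder}. This proves \eqref{eq:limited}.

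For the last claim, choose $\pi_1\ne\pi_2$ and fix any $\pi_0$. There are $i\in\{1,2\}$ and $\omega$ with $\pi_i(\omega)<\pi_0(\omega)$. Using Myerson's allocation under every label makes \eqref{eq:labelrev} equal to Myerson's revenue. Each bidder $\ell$ has a reserve price $r_\ell\in(0,b_\ell)$ with $r_\ell=H_\ell(r_\ell)$. At $v_i=r_i$, the coefficient of $x_i^\omega$ is $(\pi_0(\omega)-\pi_i(\omega))r_i>0$. So with positive probability all values are below their reserves and this coefficient is positive. On that event Myerson's auction does not sell, and selling to $i$ under $\omega$ is strictly better. The sum in \eqref{eq:limited} thus exceeds Myerson's revenue for every $\pi_0$. It is continuous in $\pi_0$, and $C$ is compact.
\end{proof}

\section{A Poly-time Approximation Scheme for Optimal Coupling}\label{sec:algorithm}

We return to separate finite games, with rational payoffs and each $L_i$ scaled to $[0,1]$. Computing $h_i$ is a bilinear problem, because the follower may mix. For fixed $q$, however, it is a linear program in $(d,r)$, and a small set of candidates for $q$ is enough.

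\begin{algorithm}[h]
\caption{Approximately Optimal Ambiguous Coupling.}\label{alg:main}
\KwData{Games $G_1,\dots,G_k$ and an accuracy $\epsilon>0$}
\KwResult{A consistent commitment and an equilibrium of it}
(1) Set $\delta=1/\lceil(2k+5)/\epsilon\rceil$\;
(2) \For{each game $i$ and each $t\in\{0,\delta,2\delta,\dots,1+4\delta\}$}{
For each $q$ with at most three actions in its support and probabilities in $\delta\mathbb Z$, maximize $L_i(r,q)$ over the $(d,r)$ for which $(d,r,q)$ is a bluff with exposure at most $t$\;
Let $\hat h_i(t)$ be the best value found\;
}
(3) Choose $t$ maximizing $\sum_i\hat h_i(t)-t$, and apply Lemma~\ref{lem:oneatatime} to the corresponding bluffs\;
\end{algorithm}

\begin{theorem}\label{thm:fptas}
Algorithm~\ref{alg:main} runs in time polynomial in the input length and $1/\epsilon$. It outputs a consistent commitment and an exact equilibrium with leader payoff at least $W^*-\epsilon$.
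\end{theorem}
\begin{proof}
If each follower has at most $m$ actions, the algorithm solves $O(km^3\delta^{-3})$ linear programs. For each $i$ and $t$ some program is feasible, since a pure best response $q$ to any $d$ gives the bluff $(d,d,q)$. Optimal solutions have nonnegative exposure, as before. So the output pays at least $\max_t(\sum_i\hat h_i(t)-t)$.

Let $t^*\in[0,1]$ be optimal in Theorem~\ref{thm:coupling}, and let $(d,r,q)$ attain $h_i(t^*)$. With $d$ and $r$ fixed, the admissible $q$ form the simplex over the pure best responses to $d$, cut by two linear inequalities. We may take $q$ to be a vertex of this polytope, so its support has at most three actions.

Among these, let $a$ maximize $U_i(r,a)-U_i(d,a)$. Round the other probabilities down to multiples of $\delta$, and move the remainder to $a$. The support does not grow and $U_i(r,q)-U_i(d,q)$ does not fall, so the triple is still a bluff. At most $2\delta$ of mass has moved. The payoff thus falls by at most $2\delta$, and the exposure rises by at most $4\delta$.

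The first grid point $t\ge t^*+4\delta$ therefore has $\hat h_i(t)\ge h_i(t^*)-2\delta$ for all $i$, and $t\le t^*+5\delta$. The total loss is at most $(2k+5)\delta\le\epsilon$.
\end{proof}

\appendix
\section{Additional Proofs from Section~\ref{sec:auctions}}\label{app:rent}

\begin{proof}[Proof of Lemma~\ref{lem:rent}]
Payments need not be bounded uniformly over $P$, so we cannot take limits of them. We use only deviations whose expected payment is a fixed multiple of the equilibrium payment.

Drop the index $j$ and write $u=u_j$. Index his types by the quantile $s\in[0,1]$, with value $\nu(s)=F^{-1}(1-s)$. The function $\nu$ is continuously differentiable and strictly decreasing, and $H(\nu(s))=-s\nu'(s)$.

For $p\in P$, let $X^p(s)$ and $\tau^p(s)$ be his expected allocation and payment when he behaves as type $s$ does. By independence, these do not depend on his true type. His utility in scenario $p$ is
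\[
u(p)=\int_0^1\big(\nu(s)X^p(s)-\tau^p(s)\big)\,ds\ge u.
\]
Consider two countable families of deviations.
\begin{description}
\item[Swaps.] Take a rational $e>0$ and an interval $I$ with rational endpoints, such that $I$ and $I+e$ are disjoint subsets of $[0,1]$. For $s\in I$, types $s$ and $s+e$ imitate each other. The expected payment is unchanged, so the payoff in scenario $p$ is
\[
u(p)+\int_I\big(\nu(s)-\nu(s+e)\big)\big(X^p(s+e)-X^p(s)\big)\,ds.
\]
\item[Shading.] Take a rational $\delta\in(0,1)$. Each type $s\le1-\delta$ imitates type $s/(1-\delta)$, and the other types opt out. After a change of variables, the payoff in scenario $p$ is
\[
(1-\delta)\Big(u(p)+\int_0^1\big(\nu((1-\delta)s)-\nu(s)\big)X^p(s)\,ds\Big).
\]
\end{description}

Enumerate these deviations. By Lemma~\ref{lem:witness}(b), there is $p_N\in P$ in which his own strategy and the first $N$ deviations all earn at most $u+1/N$. In particular, $u(p_N)\to u$.

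The rules $x^{p_N}$ are bounded in $L^2$ of the prior, so a subsequence converges weakly to some $x$. The $\cX$-valued functions form a closed convex set, which is therefore weakly closed. So $x$ is an allocation rule. Conditional expectation is bounded and linear, so along this subsequence $X^{p_N}$ converges weakly to $X$, the interim allocation of bidder $j$ under $x$.

Passing to the limit in the swaps gives
\[
\int_I\big(\nu(s)-\nu(s+e)\big)\big(X(s+e)-X(s)\big)\,ds\le0.
\]
For fixed $e$, this holds for all sufficiently short rational intervals in $[0,1-e]$. Since $\nu(s)>\nu(s+e)$, we get $X(s+e)\le X(s)$ for almost every $s\in[0,1-e]$. For each $\beta>0$, the running average $s\mapsto\beta^{-1}\int_s^{s+\beta}X$ is continuous and does not increase under positive rational shifts. So it is nonincreasing. By Lebesgue differentiation, $X$ is nonincreasing on a set of full measure. As $\nu$ is decreasing, this says that $x\in\cI_j$.

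Passing to the limit in the shading deviations and rearranging gives
\[
(1-\delta)\int_0^1\frac{\nu((1-\delta)s)-\nu(s)}{\delta}\,X(s)\,ds\le u.
\]
The derivative $\nu'$ is bounded, so we may let $\delta\to0$ by dominated convergence. We obtain
\[
R_j(x)=\int_0^1-s\,\nu'(s)X(s)\,ds\le u.\qedhere
\]
\end{proof}

\end{document}
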